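# Optimized Regression Discontinuity Designs Have an Exact Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimized regression discontinuity estimator of Imbens and Wager chooses its weights by convex programming under a Hessian bound, and involves no kernel or bandwidth. We ask how far from the discontinuity it looks. When the $k$ running variables are drawn from a density, we show that, with probability tending to one, the finite-sample weights are exactly zero outside a ball whose radius is of order $n^{-1/(4+k)}$. Their estimator of a weighted effect likewise gives zero weight to every unit with no nearby counterpart across the boundary. Exact zeros can fail in deterministic designs, even nearly equispaced ones. For arbitrary designs, we show that the Lagrange multipliers of the program define a length $h$, and that the largest possible relative loss from discarding the data beyond distance $Nh$ is $\exp\{-(1/2+o(1))N\log N\}$, in every dimension.

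## 1 Introduction

Regression discontinuity analyses are meant to be local, and local linear regression enforces this through a compactly supported kernel. Imbens and Wager (2019) instead minimize worst-case mean-squared error over all linear estimators, given a bound on the curvature of the response. Their program contains no constraint that makes it local, and a curvature bound ties each observation to its neighbors, and through them to the whole sample.

They nonetheless rely on locality. Their procedure starts by discarding all data outside a window, a step they describe as heuristic. In their geographic application, some households close to the boundary get almost no weight, which they tentatively attribute to a lack of nearby controls.

In this paper, we ask when distant observations can be dropped at no cost at all, and how large the cost can be otherwise. In random designs, we find that the influence of distant data stops completely, at a distance of the same order as the usual bandwidth. In the least favorable designs it never stops, but it decays factorially, and we find the exact exponent.

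### 1.1 Optimized Weights and Their Amplitude

We observe running variables $X_i\in\mathbb R^k$, treatments $W_i=1\{X_i\in\mathcal A\}$, and outcomes with conditional variances $\sigma_i^2>0$, for $i=1,\dots,n$. Let $\mathcal F$ be the class of functions on $\mathbb R^k$ with 1-Lipschitz gradient, i.e., with Hessian bounded by 1 in operator norm. Given a curvature bound $B$, a focal point $c$ and a class $\mathcal P\subset\mathcal F\times\mathcal F$, the optimized weights $\hat\gamma$ solve

$$\mathcal R^2=\min_\gamma\Big\{\sum_i\gamma_i^2\sigma_i^2+B^2I(\gamma)^2\Big\},\qquad I(\gamma)=\sup_{(f_0,f_1)\in\mathcal P}\Big\{f_1(c)-f_0(c)-\sum_i\gamma_if_{W_i}(X_i)\Big\}.\tag{1}$$

We assume that $\mathcal R<\infty$. Taking $\mathcal P=\mathcal F\times\mathcal F$ gives the *pointwise* estimator of the effect at $c$. Taking the pairs with $f_1-f_0$ constant gives Imbens and Wager's *weighted* estimator, which averages effects along the boundary.

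By standard duality (Donoho, 1994; see Section 5.1), $\lambda=B^2I(\hat\gamma)$ is positive, and some pair $(g_0,g_1)\in\mathcal P$ attaining $I(\hat\gamma)$ satisfies

$$\sigma_i^2\hat\gamma_i=\lambda\,g_{W_i}(X_i),\qquad t:=g_1(c)-g_0(c)>0.\tag{2}$$

This pair also attains the maximum in

$$\mathcal R=\max_{(f_0,f_1)\in\mathcal P}\ \frac{f_1(c)-f_0(c)}{\big(B^{-2}+\sum_if_{W_i}(X_i)^2/\sigma_i^2\big)^{1/2}}.\tag{3}$$

We define the *amplitude* of $f\in\mathcal F$ at $x$, and the *implicit bandwidth* of the pointwise estimator, as

$$\ell_f(x)=\big(|\nabla f(x)|^2+2|f(x)|\big)^{1/2},\qquad h=\max_w\ell_{g_w}(c).$$

If the pair $(g_0,g_1)$ is not unique, any choice may be used.

### 1.2 Related Work

Finite-sample minimax weights are known to vanish far from $c$ when the function class allows a least favorable function to be truncated point by point. This covers the approximately linear model of Sacks and Ylvisaker (1978) and Armstrong and Kolesár (2018), and Lipschitz classes (Kwon and Kwon, 2020). Roll, Nazin and Ljung (2005) obtain the same effect by minimizing an upper bound on the risk. Pointwise truncation destroys a Hessian bound, so these arguments do not apply to (1).

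For bounded second derivatives, the closest results concern the univariate white noise model. There, Zhao (1997) and Gao (2018) derive the optimal interior and boundary kernels, which oscillate infinitely often on a compact support; Leonov (1997) treats other Hölder orders. Compact support of a limiting kernel does not imply that any finite-sample weight is zero. We are not aware of earlier results on exact zeros for (1), or on windowing bounds that hold in every design.

Several of our tools are borrowed. The description of $\mathcal F$ through paraboloids goes back to Wells (1973) and Le Gruyer (2009). The graph in Proposition 2 is the finite case of the three-point transport plan of Bołbotowski and Bouchitté (2024). Step 2 in the proof of Theorem 1 is a De Giorgi-type iteration, and Step 3 is inspired by the absence of descending chains in Poisson processes (Häggström and Meester, 1996). To our knowledge, the identity (4) and the cutoff in Proposition 4 are new.

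## 2 Formal Considerations

### 2.1 Exact Zeros in Random Designs

Suppose that the $X_i$ are i.i.d. with density at most $C_0$, and that $0<\sigma_{\min}\le\sigma_i\le\sigma_{\max}$. Let $\Omega_w$ be the support of $X$ given $W=w$. We call the design *thick on* $U$ if

$$\mathbb P[\,|X-x|\le L,\ W=w\,]\ge L^k/C_0\quad\text{for all } w\in\{0,1\},\ x\in\Omega_w\cap U,\ 0<L\le1.$$

**Theorem 1.** *There is a constant $C$, depending only on $k,B,C_0,\sigma_{\min},\sigma_{\max}$, for which the following hold with probability tending to one.*

*(a) Suppose that $c\in\Omega_0\cap\Omega_1$ and that the design is thick on a neighborhood of $c$. Then the pointwise estimator satisfies*

$$C^{-1}n^{-1/(4+k)}\le\max\{|X_i-c|:\hat\gamma_i\ne0\}\le Cn^{-1/(4+k)}.$$

*(b) Suppose that the design is thick on $\mathbb R^k$. Suppose also that, for all $0<L\le1$, we have $\mathbb P[\operatorname{dist}(X,\partial\mathcal A)\le L]\le C_0L$, and $\Omega_0\cap\Omega_1$ contains at least $L^{1-k}/C_0$ points at mutual distances exceeding $2L$. Then the weighted estimator has $\hat\gamma_i=0$ for every unit that has no unit of the opposite arm within distance*

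$$C\big(n^{-1/5}+n^{-1/k}\log^{10}n\big).$$

The conditions hold, for example, when the two arms are bounded Lipschitz domains that share a piece of boundary, $c$ lies on that piece, and the density is bounded above and below on them. The density need not be continuous.

By part (a), only $O(n^{4/(4+k)})$ observations enter the pointwise estimator, and any window of radius at least $Cn^{-1/(4+k)}$ reproduces the full-sample estimate exactly. Part (b) supports Imbens and Wager's explanation of their map: what matters is the distance to the other arm, not the distance to the boundary.

### 2.2 A Maximum Principle

The proof of Theorem 1 uses a structure present in every design. Form a set of *vertices* from the units with $\hat\gamma_i\neq0$, with locations $x_i=X_i$ and masses $\omega_i=\hat\gamma_i/\lambda$. For the pointwise estimator, add two *roots* located at $c$: one in arm 1 with mass $-1/\lambda$, and one in arm 0 with mass $1/\lambda$. For each vertex, write

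$$s_i=\operatorname{sign}\omega_i,\qquad y_i=g_{W_i}(x_i),\qquad p_i=\nabla g_{W_i}(x_i),$$

$$\ell_i=\ell_{g_{W_i}}(x_i),\qquad\xi_i=x_i-s_ip_i,\qquad H_i=|p_i|^2-2s_iy_i.$$

Always $|H_i|\le\ell_i^2$. For a unit, (2) gives $s_iy_i>0$, so that $\ell_i^2=H_i+4|y_i|$.

**Proposition 2.** *There is a graph on the vertices, with edge weights $\pi_{ij}=\pi_{ji}>0$ satisfying $\sum_j\pi_{ij}=|\omega_i|$ and a point $z_{ij}=z_{ji}$ for each edge, with the following properties.*

*(i) For a unit $i$, let $e_i=y_i^2/\sigma_i^2+\frac12\sum_j\pi_{ij}|z_{ij}-x_i|^2$. Then $\sum_ie_i\le t^2/\mathcal R^2$, and*

$$\sum_j\pi_{ij}(H_j-H_i)=4e_i+2s_it\sum_j\pi_{ij}(W_j-W_i).\tag{4}$$

*(ii) Every edge has $z_{ij}=(\xi_i+\xi_j)/2$. Edges within an arm have length $|x_i-x_j|\le4\max(\ell_i,\ell_j)$. Edges between arms occur only for the weighted estimator, and have length at most $5\max(\ell_i,\ell_j,\sqrt t)$.*

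*(iii) Call a vertex ordinary if it is a unit and all its edges stay within its arm. Every ordinary vertex $i$ has a neighbor $j$, its parent, with*

$$H_j\ge\ell_i^2+2|z_{ij}-x_i|^2.\tag{5}$$

Thus $H$ is subharmonic at ordinary vertices, and its Laplacian is proportional to the vertex's share of the mean-squared error. By (5), the amplitude strictly increases from a unit to a parent that is also a unit. For the pointwise estimator, every path of parents therefore ends at a root, and $\ell_i\le h$ for all $i$.

A nonzero weight far from $c$ requires a long path along which the amplitude barely changes. We show that the units on such a path must lie almost exactly on a sequence of spheres, each the reflection of the previous one. A random sample does not contain such a configuration.

### 2.3 Windowing in Arbitrary Designs

We now make no assumption on the design. Let $\mathcal R_r$ be the value of the pointwise problem (1) when only units with $|X_i-c|\le r$ are used, and let $h$ be the implicit bandwidth of this windowed problem. For $N>4$, set

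$$\epsilon(N)=\min_{a\ge0}\exp\big\{-a\big(N-4-e^{2a}/6\big)\big\}.$$

**Theorem 3.** *In every design and every dimension, if $\mathcal R_r<\infty$ and $r\ge Nh$, then*

$$\mathcal R_r\le(1+\epsilon(N))\,\mathcal R.$$

*Moreover, for any fixed $k$, the supremum $\epsilon^*(N)$ of $\mathcal R_r/\mathcal R-1$ over all problems with $r\ge Nh$ satisfies*

$$\lim_{N\to\infty}\frac{\log\epsilon^*(N)}{N\log N}=-\frac12.$$

The bound holds however much data lies outside the window. In the designs used for the lower bound, the spacings within each arm agree up to a factor $1+o(1)$, and yet a unit arbitrarily many bandwidths away receives nonzero weight. Regular spacing therefore cannot replace randomness in Theorem 1.

The upper bound rests on a way to cut off a function without increasing its curvature.

**Proposition 4.** *Let $g\in\mathcal F$, $h>0$ and $N>4$, and suppose that $\ell_g(c)\le h$. Then there is an $f\in\mathcal F$ such that $f(x)$ lies between $0$ and $g(x)$ for all $x$, $f(x)=0$ for $|x-c|\ge Nh$, and $|f(c)|\ge|g(c)|/(1+\epsilon(N))$.*

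## 3 Choosing a Window in Practice

The length $h$ costs nothing to compute. In terms of the multipliers $\lambda_1,\dots,\lambda_5$ in the dual program of Imbens and Wager (2019, Section 2.2),

$$h^2=\max\Big\{\frac{|\lambda_4+\lambda_5|^2}{\lambda_1^2}+\frac{2|\lambda_2|}{\lambda_1},\ \ \frac{|\lambda_4-\lambda_5|^2}{\lambda_1^2}+\frac{2|\lambda_3|}{\lambda_1}\Big\}.$$

It is on the scale of a conventional bandwidth: the support of the kernel in Gao (2018) has length about $1.18h$. Theorem 3 lets us replace a visual check of the weights near the edge of the window with a certificate.

> **Procedure 1.** Certified window selection.
> 1. Solve the pointwise problem (1) on a window of radius $r$, and compute $h$.
> 2. If $r\ge10h$, or if the window contains all the data, stop.
> 3. Otherwise, double $r$ and return to step 1.

Taking $a=1.2$ shows that $\epsilon(10)<0.007$, so the resulting root mean-squared error is within 0.7% of the full-sample optimum. At $15h$, the loss is below $10^{-5}$. The weights are close as well: by strong convexity, the windowed weights $\hat\gamma^{(r)}$ satisfy

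$$\sum_i\sigma_i^2\big(\hat\gamma_i^{(r)}-\hat\gamma_i\big)^2\le\mathcal R_r^2-\mathcal R^2\le2\epsilon(N)\mathcal R_r^2.$$

Given $B$ and the $\sigma_i$, the procedure does not use the outcomes.

## 4 Discussion

The optimized estimator has a bandwidth, although none is imposed on it. We close with the limits of our results.

**Discrete running variables.** Theorem 3 covers lattices, but Theorem 1 does not. Lattices contain the reflected spheres that our proof has to exclude, and we do not determine when their weights vanish exactly.

**The weighted estimator.** We have no analogue of Theorem 3 in this case. We have also not optimized the logarithmic factor in Theorem 1(b), which matters only for $k\ge5$.

**Other regularity classes.** Our arguments concern the exact program (1), and use the operator norm through the geometry of paraboloids. They do not cover grid approximations to (1) or bounds on higher derivatives.

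## 5 Appendix: Proofs

### 5.1 Preliminaries

**Duality.** Since the arms occupy disjoint sets, no weights have zero worst-case bias, and so $\lambda>0$. Comparing directional derivatives shows that $\hat\gamma$ also minimizes $\frac12\sum\gamma_i^2\sigma_i^2+\lambda I(\gamma)$.

The function $I$ is finite precisely on the affine set of weights that are exact for the affine pairs in $\mathcal P$. On that set, it is a maximum over the compact convex set of pairs with zero value and gradient at $c$. The first-order condition therefore says that $\sigma_i^2\hat\gamma_i/\lambda$ is the value at $X_i$ of a maximizing pair plus an affine pair. This gives the first part of (2).

It follows that $\lambda t=\mathcal R^2$, so that $t>0$, and that $\mathcal R^2=\lambda^2(B^{-2}+\sum g_{W_i}(X_i)^2/\sigma_i^2)$. Hence $(g_0,g_1)$ achieves the value $\mathcal R$ in (3). No pair achieves more, by Cauchy–Schwarz applied to $f_1(c)-f_0(c)\le I(\hat\gamma)+\sum\hat\gamma_if_{W_i}(X_i)$.

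**Insertion.** We use Ilmanen's lemma (see Bernard, 2010), with the proof of Azagra, Le Gruyer and Mudarra (2018).

**Lemma 5.** *Let $q(x)=|x|^2/2$. If $\underline f\le\overline f$ are finite, $\underline f+q$ is convex and $\overline f-q$ is concave, then some $f\in\mathcal F$ satisfies $\underline f\le f\le\overline f$.*

*Proof.* Let $F$ be the convex envelope of $\overline f+q$, so that $\underline f+q\le F\le\overline f+q$. The second differences of $\overline f+q$ with increment $v$ are at most $2|v|^2$. Translating convex combinations by $\pm v$ shows that the same holds for $F$. The second differences of $f=F-q$ thus lie in $[-|v|^2,|v|^2]$, and so $f\in\mathcal F$. ∎

The lemma applies whenever $\underline f$ is a supremum of paraboloids with Hessian $-\mathrm{Id}$, and $\overline f$ is an infimum of paraboloids with Hessian $\mathrm{Id}$.

### 5.2 Proof of Proposition 2

For the pointwise estimator, we treat each arm separately, with $g=g_w$. For the weighted estimator, we treat all vertices together, with $g=g_0$. In both cases, $g$ minimizes $\sum\omega_if(x_i)$ over $\mathcal F$.

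Consider paraboloids $P_i(z)=\alpha_i+\beta_i\cdot(z-x_i)+s_i|z-x_i|^2/2$, and the convex program

$$\min_{\alpha,\beta}\sum_i\omega_i\alpha_i\quad\text{subject to}\quad\max_z\{P_j(z)-P_i(z)\}\le0\ \text{ whenever }s_i=1,\ s_j=-1.$$

The values and gradients of $g$ are feasible. They are also optimal, since by Lemma 5 any feasible point yields an $f\in\mathcal F$ with $\omega_if(x_i)\le\omega_i\alpha_i$ for all $i$. Slater's condition holds at $\alpha_i=s_i$, $\beta_i=0$.

Let the $\pi_{ij}$ be Lagrange multipliers, keeping the positive ones as edges, and let the $z_{ij}$ be the maximizers in the constraints. Stationarity gives

$$\sum_j\pi_{ij}=|\omega_i|,\qquad\sum_j\pi_{ij}(z_{ij}-x_i)=0.\tag{6}$$

On an edge, with $z=z_{ij}$, complementary slackness gives $P_i(z)=P_j(z)$. Because $g$ lies between these two paraboloids, it has the same value and gradient as both at $z$. Writing $p=\nabla g(z)$, we get

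$$g_{W_i}(z)=y_i+p_i\cdot(z-x_i)+\tfrac12s_i|z-x_i|^2,\qquad p=s_i(z-\xi_i).\tag{7}$$

The same holds for $j$, with $s_j=-s_i$, so $z=(\xi_i+\xi_j)/2$. Expanding (7) gives $H_i=|p|^2-2s_ig_{W_i}(z)$. On every edge, $g_{W_j}=g_{W_i}+t(W_j-W_i)$, and hence

$$H_j+H_i=2|p|^2+2s_it(W_j-W_i),\qquad H_j-H_i=4s_ig_{W_i}(z)+2s_it(W_j-W_i).$$

The first equation and $|x_i-x_j|\le2|p|+|p_i|+|p_j|$ give the bounds in (ii).

For a unit $i$, (2), (6) and (7) give $\sum_j\pi_{ij}s_ig_{W_i}(z_{ij})=e_i$. The second equation then gives (4). Next, summing the equalities $P_i(z_{ij})=P_j(z_{ij})$ against $\pi$ and using (6), we find that

$$\tfrac12\sum_i\sum_j\pi_{ij}|z_{ij}-x_i|^2=I(\hat\gamma)/\lambda=B^{-2},$$

where the sum is over all vertices of both arms. With (3), this gives $\sum e_i\le t^2/\mathcal R^2$.

Finally, at an ordinary vertex, (4) reads $\sum_j\pi_{ij}(H_j-\ell_i^2-2|z_{ij}-x_i|^2)=0$. Some term is nonnegative, which proves (iii). ∎

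### 5.3 Proof of Theorem 1

Let $U$ be the set on which the design is thick, and let $d_n=(n^{-1}\log^2n)^{1/k}$. Throughout, $n$ is large and $C$ may change from line to line.

**Step 1: Amplitude forces variance.** We use the relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi, 2005, Section 5). For a class of finite VC dimension, with probability tending to one, every set $S$ in the class contains between $n\mathbb P(S)/2-C\log n$ and $2n\mathbb P(S)+C\log n$ sample points. We apply this to balls, and to balls with a slab removed, each intersected with an arm. On the resulting event,

$$\text{every ball of radius }L\ge d_n\text{ contains at most }CnL^k\text{ units.}\tag{8}$$

We claim also that, for a constant $\kappa>0$ and all $f\in\mathcal F$, $x\in\Omega_w\cap U$ and $L\in[d_n,1]$,

$$\ell_f(x)\ge L\quad\Longrightarrow\quad\sum_{W_i=w,\ |X_i-x|\le L}\frac{f(X_i)^2}{\sigma_i^2}\ge\kappa nL^k\max\{L^4,f(x)^2\}.\tag{9}$$

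Fix a small constant $\beta\le1/4$, and let $T$ be the tangent plane of $f$ at $x$. On the ball of radius $\beta L$ about $x$, the maximum of $|T|$ is

$$M=|f(x)|+\beta L|\nabla f(x)|\ge\beta L^2/2.$$

If $\beta L|\nabla f(x)|\le M/4$, then $|T|\ge M/2$ on the whole ball. Otherwise, $\{|T|<2\beta M\}$ is a slab of width at most $16\beta^2L$. For $\beta$ small enough in terms of $k$ and $C_0$, the part of the ball in arm $w$ on which $|T|\ge2\beta M$ thus has probability at least $(\beta L)^k/(2C_0)$. On this part, $|f|\ge2\beta M-\beta^2L^2/2\ge\beta M$, and (9) follows.

**Step 2: The amplitude falls to the scale of the spacings.** Let $\chi_i\ge0$ vanish at the roots, and suppose that both ends of every edge meeting $\{\chi>0\}$ have amplitude at most $L$. On these edges, $u_i=H_i+2L^2$ lies in $[L^2,3L^2]$. Multiply (4) by $\chi_i^2u_i$, sum over $i$, and use

$$(u_j-u_i)(\chi_i^2u_i-\chi_j^2u_j)=u_iu_j(\chi_i-\chi_j)^2-(\chi_iu_i-\chi_ju_j)^2.$$

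This gives

$$\sum_i\chi_i^2e_i\le\frac94L^2\sum_{\text{edges}}\pi_{ij}(\chi_i-\chi_j)^2+\frac32t\sum_i\chi_i^2\sum_{j:W_j\ne W_i}\pi_{ij}.\tag{10}$$

We also note that, for any set $S$ of units and any numbers $b_i\ge0$,

$$\sum_{\text{edges within }S}\pi_{ij}\min(b_i,b_j)|x_i-x_j|^2\le4\sum_{i\in S}b_ie_i.\tag{11}$$

Let $K=3\cdot2^{2+k/2}$ and $K_1=2K+19$.

*Claim.* Suppose that all vertices have amplitude at most $L\in[d_n,1]$. Suppose that the ball of radius $K_1L$ about $x$ lies in $U$, that its vertices are all ordinary, and that their $e_i$ sum to less than $\kappa nL^{4+k}$. Then any vertex located at $x$ has amplitude less than $2d_n$.

Put $L_m=2^{-m}L$ and $r_m=L+(2K+18)L_m$, and let $E_m$ be the sum of the $e_i$ within distance $r_m$ of $x$. We show by induction that $E_m<\kappa nL_m^{4+k}$ whenever $L_m\ge d_n$. By (9), this inequality implies that

$$\text{vertices within }r_m-L_m\text{ of }x\text{ have amplitude less than }L_m.\tag{12}$$

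The last such $m$ then gives the claim.

The case $m=0$ is our hypothesis. Assume the inequality up to $m$, and take an edge $ij$ with $|x_i-x|\le r_m-9L_m$. Suppose that $\ell_j>L_m$, and choose $1\le m'\le m$ with $L_{m'}<\ell_j\le2L_{m'}$. The edge has length at most $8L_{m'}$. As $r_m-9L_m$ decreases in $m$, we get $|x_j-x|\le r_{m'}-L_{m'}$, contradicting (12). Both ends of the edge therefore have amplitude at most $L_m$, and lie within $r_m$ of $x$.

Let $\chi$ equal 1 within distance $r_{m+1}$ of $x$, equal 0 beyond $r_m-9L_m$, and be linear in the distance in between. Its Lipschitz constant is $1/(KL_m)$. The last term in (10) vanishes, so (10) and (11) give

$$E_{m+1}\le9K^{-2}E_m=2^{-(4+k)}E_m.$$

This proves the claim.

**Step 3: There is no long path of small amplitude.** Set $d=2d_n$, $m=\lceil\log n\rceil$ and $\eta=\log^{-3}n$. Call distinct units $i_1,\dots,i_m$ a *reflection chain* if there are $\zeta_1\in\mathbb R^k$ and $\varrho\in[0,d]$ such that, with $\zeta_{l+1}=2X_{i_l}-\zeta_l$,

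$$\big|\,|X_{i_l}-\zeta_l|-\varrho\,\big|\le\eta d\qquad\text{for }l=1,\dots,m.$$

Round $\zeta_1-X_{i_1}$ and $\varrho$ to a net of mesh $\eta d$, which has at most $C\eta^{-k-1}$ elements. This moves each $\zeta_l$ by at most $\eta d$, so the inequalities still hold with $3\eta d$. Given the net element and the earlier points, each later point must then fall in a specified shell, of probability at most $C\eta d^k$. The probability that a reflection chain exists is thus at most

$$Cn\,\eta^{-k-1}(Cn\eta d^k)^{m-1}\le Cn(\log n)^{3k+3}(C/\log n)^{m-1}\to0.$$

We assume from now on that there is none.

Let $J=\lceil9m/\eta^2\rceil$. Suppose that a path of parents makes $mJ$ steps through ordinary vertices of amplitude less than $d$. Amplitudes increase along the path, so its vertices are distinct. Moreover, some stretch of $m$ steps, with vertices relabeled $0,\dots,m$, has $\ell_m^2-\ell_0^2\le d^2/J$. By (5),

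$$2\sum_{l=0}^{m-1}|z_{l,l+1}-x_l|^2\le d^2/J,\qquad\ell_0^2\le H_l\le|p_l|^2\le\ell_m^2\quad(1\le l\le m).$$

Since $|x_l-\xi_l|=|p_l|$, the second display shows that $|x_l-\xi_l|$ is within $d/\sqrt J$ of $\varrho=\ell_0$. Take $\zeta_1=\xi_1$. Since $\xi_{l+1}=2z_{l,l+1}-\xi_l$, the first display and Cauchy–Schwarz give $|\zeta_l-\xi_l|\le d\sqrt{2m/J}$.

The two errors add to at most $3d\sqrt{m/J}\le\eta d$. The vertices $1,\dots,m$ thus form a reflection chain, which is a contradiction.

Let $D_n=4mJd$, so that $D_n\le Cn^{-1/k}\log^{10}n$. Steps 2 and 3 combine as follows.

**Lemma 6.** *Suppose that all vertices have amplitude at most $L\in[d_n,1]$, and let $D=(K_1+4)L+D_n$. Suppose that the ball of radius $D$ about $X_i$ lies in $U$ and contains only ordinary vertices, and that $\sum e_j<\kappa nL^{4+k}$ on every ball of radius $K_1L$ inside it. Then $\hat\gamma_i=0$.*

*Proof.* By Step 2, every vertex within $D_n+4L$ of $X_i$ has amplitude less than $d$. If $i$ is a vertex, follow its parents. While the current vertex is within $D_n$ of $X_i$, its parent is within $D_n+4L$. The parent therefore has amplitude less than $d$, and the step has length at most $4d$. The path thus makes $mJ$ such steps, contradicting Step 3. ∎

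**Step 4: Proof of (a).** Let $h_n=n^{-1/(4+k)}$. In (3), take $f_0=0$, and let $f_1$ be a smooth bump at $c$ of radius $h_n$ and height $h_n^2/C$. By (8), we obtain $\mathcal R\ge h_n^2/C$.

If $\max_w|g_w(c)|\ge A^2h_n^2$, then (3) and (9) at $x=c$, $L=Ah_n$ give $\mathcal R^2\le4h_n^4/(\kappa A^k)$. This is impossible for a large constant $A$. Hence $t\le Ch_n^2$. It follows that $\mathcal R\le Bt\le Ch_n^2$, and that

$$\sum_ie_i\le t^2/\mathcal R^2\le C.$$

Now take $L$ to be a multiple of $h_n$ so large that $\kappa nL^{4+k}$ exceeds this last bound. Then (9) gives $h<L$, so all amplitudes are at most $L$ by the maximum principle of Section 2.2.

All vertices other than the roots are ordinary, and $D\le Ch_n$. Lemma 6 therefore shows that no vertex has $D<|x_i-c|\le D+4L$. Every vertex is joined to a root by edges of length at most $4L$, so no vertex lies farther out either. This proves the upper bound.

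For the lower bound, suppose that the nonzero weights lie within $r\ge d_n$ of $c$. The treated weights sum to one, so (8) gives $\mathcal R^2\ge1/(Cnr^k)$. As $\mathcal R\le Ch_n^2$, we must have $r\ge h_n/C$.

**Step 5: Proof of (b).** With probability tending to one, at most $Cn^{4/5}$ units lie within $n^{-1/5}$ of $\partial\mathcal A$. In (3), take $f_1=f_0+t'$, where $t'=n^{-2/5}/C$ and $f_0$ is $-t'1_{\mathcal A}$ mollified at radius $n^{-1/5}$. Only those units contribute to the denominator, so $\mathcal R\ge n^{-2/5}/C$.

Suppose that $t\ge L^2$ for $L=An^{-1/5}+d_n$. At each of the separated points of $\Omega_0\cap\Omega_1$, one of $|g_0|$ and $|g_1|$ is at least $t/2$. Summing (9) over these points and using (3) gives $\mathcal R^{-2}\ge\kappa nL/(4C_0)$, which is impossible for a large constant $A$. Hence

$$\sqrt t\le Cn^{-1/5}+d_n.$$

Next, let $L_*=\max_i\ell_i$, and take any $L\ge\max(L_*,\sqrt t,d_n)$ and any $x$. We apply (10) with $\chi_i=\exp\{-|x_i-x|/(10L)\}$. Edges have length at most $5L$, so

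$$|\chi_i-\chi_j|\le\exp(1/2)\min(\chi_i,\chi_j)\,|x_i-x_j|/(10L).$$

By (11), the first term on the right of (10) is at most $\frac14\sum\chi_i^2e_i$. For the second term, we use

$$\tfrac32t|\omega_i|=\frac{3t|y_i|}{2\sigma_i^2}\le\frac{e_i}4+\frac{9t^2}{4\sigma_i^2}.$$

Therefore $\sum\chi_i^2e_i\le\frac92t^2\sum\chi_i^2/\sigma_i^2$. Bounding the last sum by (8), or by the number of units when $L>1$, we get

$$\sum_{|x_i-x|\le K_1L}e_i\le Ct^2n\min(L,1)^k.\tag{13}$$

If $L_*\ge\max(\sqrt t,d_n)$, take $L=L_*$ and let $x$ be a vertex of largest amplitude. Comparing (13) with (9) gives $\min(L_*,1)^4\le Ct^2$. As $t\to0$, we conclude that in all cases $L_*\le C\sqrt t+d_n$.

Finally, take $L=A\sqrt t+d_n$ for a large constant $A$. Then all amplitudes are at most $L$, and the right side of (13) is less than $\kappa nL^{4+k}$. If no unit of the opposite arm lies within $D+5L$ of $X_i$, then all vertices within $D$ of $X_i$ are ordinary. Lemma 6 gives $\hat\gamma_i=0$. ∎

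### 5.4 Proof of Proposition 4

By translation and scaling, we may assume that $c=0$ and $h=1$.

**A shrinkage criterion.** For each $x\in\mathbb R^k$ and each sign $s=\pm1$, choose $\phi=\phi_x^s\ge0$ and set $\theta=\theta_x^s=1/(1+\phi)$. Define

$$P_x^s(z)=\theta\{g(x)+\nabla g(x)\cdot(z-x)\}+\frac s2|z-x|^2=\frac s2\big(|z-\xi|^2-H\big),$$

$$\xi=x-s\theta\nabla g(x),\qquad H=H_x^s=\theta^2|\nabla g(x)|^2-2s\theta g(x).$$

If $P_y^-\le P_x^+$ for all $x$ and $y$, then Lemma 5 gives an $f\in\mathcal F$ with

$$\theta_x^-g(x)\le f(x)\le\theta_x^+g(x)\quad\text{for all }x.\tag{14}$$

In particular, $f$ lies between $0$ and $g$.

Suppose instead that the inequality fails for some $P_y^-$ and $P_x^+$, and drop the superscripts. It then fails at $z=(\xi_x+\xi_y)/2$, where $P_y-P_x$ is largest. At this point,

$$P_y(z)>\frac{H_y-H_x}4>P_x(z),\qquad|z-\xi_x|^2=|z-\xi_y|^2<\frac{H_x+H_y}2.\tag{15}$$

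Because $g\in\mathcal F$, we also have

$$(1+\phi_x)P_x(z)\ge g(z)+\tfrac12\phi_x|z-x|^2,\qquad(1+\phi_y)P_y(z)\le g(z)-\tfrac12\phi_y|z-y|^2.$$

Subtracting these and using (15) gives

$$(\phi_x-\phi_y)(H_y-H_x)>2\phi_x|z-x|^2+2\phi_y|z-y|^2.\tag{16}$$

It thus suffices to choose $\phi$ so that (16) cannot occur. We do this twice.

**Step 1: Truncating the height.** Let $\theta_x^s$ be the largest value in $(0,1]$ for which $H_x^s\le1$. Then $\phi>0$ implies $H=1$, so the left side of (16) is never positive.

Moreover, $P_y^-\le1/2$ and $P_x^+\ge-1/2$ everywhere. We may therefore apply Lemma 5 to $\max(\sup_yP_y^-,-1/2)$ and $\min(\inf_xP_x^+,1/2)$. The resulting $f$ satisfies (14) and $|f|\le1/2$. Since $\ell_g(0)\le1$, we have $\theta_0^\pm=1$, and so $f(0)=g(0)$.

Evaluating $f$ at $x\pm\nabla f(x)$ shows that $|f(x)|+|\nabla f(x)|^2/2\le1/2$. Replacing $g$ with $f$, we may assume from now on that $\ell_g\le1$ everywhere.

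**Step 2: Halving the function far away.** Fix $a>0$, and put $b=ae^{2a}/12$ and $r_1=N-4$. Now $|H|\le1$ for every choice of $\theta$. By the intermediate value theorem, we can choose $\phi_x^s\in(0,1]$ to solve

$$\phi_x^s=\min\big\{1,\ \exp\big(a(|x|-r_1)+b(H_x^s+1)\big)\big\},$$

where $H_x^s$ itself depends on $\phi_x^s$.

Suppose that (16) occurs. That inequality and the second part of (15) are symmetric in $x$ and $y$. We may thus assume that $\rho=\log(\phi_x/\phi_y)>0$ and $\delta=H_y-H_x>0$.

Let $u=|z-y|$ and $v=|z-x|$. By (15), $u\le|z-\xi_y|+|\xi_y-y|\le2$. Since $\phi_y<1$, the definition of $\phi$ gives the first inequality below, and (16) gives the second:

$$\rho+b\delta\le a(u+v),\qquad2v^2+2e^{-\rho}u^2<(1-e^{-\rho})\delta.$$

By Cauchy–Schwarz, $(u+v)^2\le(v^2+e^{-\rho}u^2)(1+e^\rho)<\delta\sinh\rho$. Hence $4b\delta\rho\le(\rho+b\delta)^2<a^2\delta\sinh\rho$, that is,

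$$\frac{\sinh\rho}{\rho}>\frac{e^{2a}}{3a}.\tag{17}$$

On the other hand, $v\le\sqrt{\delta/2}$, and so

$$\rho\le2a+a\sqrt{\delta/2}-b\delta\le2a+\frac{a^2}{8b}\le2a+\frac3{4e}<2a+\log\frac43.$$

As $\sinh\rho/\rho$ is increasing, it is at most $\frac43e^{2a}/(4a)$. This contradicts (17).

We obtain an $f\in\mathcal F$ satisfying (14). It equals $g/2$ for $|x|\ge r_1$, where $\phi=1$. At the origin, $\phi_0^\pm\le\exp\{-a(r_1-e^{2a}/6)\}$. Optimizing over $a$ gives $|f(0)|\ge|g(0)|/(1+\epsilon(N))$. (If the minimum is at $a=0$, then $\epsilon(N)=1$ and we take $f=g/2$.)

**Step 3: Cutting off.** Multiply $f$ by $\chi(|x|-r_1)$. Here $\chi(v)$ equals $1$ for $v\le0$, $1-v^2/8$ on $[0,2]$, $(4-v)^2/8$ on $[2,4]$, and $0$ for $v\ge4$. This factor is continuously differentiable, has Hessian norm at most $1/4$, and satisfies $\chi+2|\chi'|\le3/2$.

For $|x|>r_1$, we have $|f|\le1/4$, $|\nabla f|\le1/2$ and $\|\nabla^2f\|\le1/2$. The Hessian of the product there has norm at most $3/4+1/16<1$ almost everywhere. The product thus has all the required properties. ∎

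### 5.5 Proof of Theorem 3

**Upper bound.** Let $(g_0,g_1)$ be the pair from the windowed problem. It attains $I(\hat\gamma)$ separately in each arm, so comparing with the zero function and using (2) shows that $g_1(c)\ge0\ge g_0(c)$.

Apply Proposition 4 to each $g_w$, and use the resulting pair in (3) for the full sample. Relative to the windowed problem, the numerator falls by a factor of at most $1+\epsilon(N)$, and the denominator does not increase. Hence $\mathcal R\ge\mathcal R_r/(1+\epsilon(N))$. Taking $e^{2a}=N/\log N$ gives $\log\epsilon(N)\le-(1/2+o(1))N\log N$.

**Lower bound.** It suffices to treat $k=1$, since a univariate design can be placed on a line in $\mathbb R^k$ and its $g_w$ extended to be constant in the other directions.

Take $c=0$, $\mathcal A=[0,\infty)$, $B=1$ and $\sigma_i=\sigma$. For $\eta=1/\log N$ and an integer $M$, place units at $\pm x_1,\dots,\pm x_{M+1}$, where

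$$x_1=\eta,\qquad\Delta_j=x_{j+1}-x_j=2(1-j\eta/M).$$

The window has radius $r=x_M$.

Suppose that $f\in\mathcal F$ vanishes at $0$ and at $\Delta\le2$. Then

$$f'(0)=-\int_0^\Delta(1-x/\Delta)f''\,dx,\qquad f'(\Delta)=\int_0^\Delta(x/\Delta)f''\,dx.$$

By the Neyman–Pearson lemma, the largest $f'(0)$ subject to $|f'(\Delta)|\le v\le\Delta/2$ is obtained with $f''=-1$ on $[0,\Delta-y]$ and $f''=1$ afterwards. It equals

$$\Psi_\Delta(v)=\Delta/2-y^2/\Delta,\qquad\text{where }\ v=\Delta/2-2y+y^2/\Delta.$$

In particular,

$$\Psi_\Delta'(v)=\frac{y}{\Delta-y}\ge\frac{\Delta/2-v}4.\tag{18}$$

Let $v_j$ be the largest slope at $x_j$ of a function in $\mathcal F$ that vanishes at $x_j,\dots,x_M$. Let $\tilde v_j$ be the same quantity when the function must also vanish at $x_{M+1}$. Then $\tilde v_j\le v_j\le\Delta_j/2$ for $j<M$. Also,

$$v_{M-1}=\Psi_{\Delta_{M-1}}(\Delta_{M-1}/2),\qquad\tilde v_{M-1}=\Psi_{\Delta_{M-1}}(\Delta_M/2).$$

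Integrating (18) gives $v_{M-1}-\tilde v_{M-1}\ge(\eta/4M)^2$. For $j\le M-2$, both sequences obey the recursion $v_j=\Psi_{\Delta_j}(v_{j+1})$, and (18) shows that $\Psi'_{\Delta_j}\ge\eta/(4M)$ on $[0,\Delta_{j+1}/2]$. Hence

$$v_1-\tilde v_1\ge(\eta/4M)^M.$$

The largest value of $f_1(0)-f_0(0)$ over pairs vanishing on the windowed design is $V=2\eta v_1+\eta^2$. By (3), $\mathcal R_r\ge V$, and likewise $\lambda\ge V$.

Now let $\sigma\to0$. By (2), $|g_{W_i}(X_i)|\le\sigma\mathcal R_r/\lambda\to0$ within the window, so every limit of the pairs $(g_0,g_1)$ vanishes on the windowed design. As $\mathcal R_r\le t$, it follows that $\mathcal R_r\to V$. In the same way, $\mathcal R\to2\eta\tilde v_1+\eta^2$.

Any such limit has slope at most 1 in absolute value at $\pm x_1$. Therefore $\limsup h^2\le(1+\eta)^2+2\eta+\eta^2<(1+2\eta)^2$. For $\sigma$ small enough, we thus have

$$\frac{\mathcal R_r}{\mathcal R}-1\ge\frac12\Big(\frac{\eta}{4M}\Big)^M,\qquad\frac rh\ge\frac{2(M-1)(1-\eta)}{1+2\eta}.$$

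Choose the smallest $M$ for which the last expression is at least $N$. Then $M=(1/2+o(1))N$, and so $\log\epsilon^*(N)\ge-(1/2+o(1))N\log N$. ∎
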